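# Stable sparse methods for generalized least squares problems without pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard direct least squares methods whose stability does not depend on the weights choose pivots from the data, and so lose control of sparsity. We show that such pivoting can be avoided. First, bisection on one scaling parameter turns any normwise backward stable linear solver into a row-wise backward stable method, with the perturbation of the right-hand side measured against the computed solution as well as the data. For an $m\times n$ matrix with nonzero rows and a semidefinite covariance matrix with positive diagonal, backward error $\varepsilon$ costs $O(\log m+\log\log(1/\varepsilon))$ eliminations of the augmented matrix in any prescribed order, with $O(\log((m+n)/\varepsilon))$-bit mantissas. Second, for diagonal covariance and a matrix of any rank, the minimum norm solution is computed with a forward error bound independent of the weights. Apart from sorting, this takes $O((m+n)h^2)$ operations with $O(\log((m+n)\chi/\varepsilon))$-bit mantissas, where $h$ is the height of the elimination tree and $\chi$ is the Stewart–Todd constant of the normalized matrix.

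*Keywords:* Generalized least squares problems; Paige's method; Backward stability; Sparse matrices; Rank deficient problems

*AMS classification:* 65F20; 65F50; 65G50

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $W\in\mathbb R^{m\times m}$ be symmetric positive definite. A vector $x$ solves the generalized least squares problem

$$\min_x\,(Ax-b)^TW^{-1}(Ax-b)\tag{1.1}$$

exactly when, for some $r$,

$$Wr+Ax=b,\qquad A^Tr=0.\tag{1.2}$$

For semidefinite $W$ we take (1.2) as the definition, and we call the problem $\mathrm{GLS}(A,b,W)$. If $W=BB^T$, its solutions are the $x$-parts of the solutions of Paige's problem [15]

$$\min_{x,v}\|v\|\quad\text{s.t.}\quad Ax+Bv=b.\tag{1.3}$$

Yuan [22] compared Paige's method with block SOR and conjugate gradient methods and found a conflict. Paige's method is stable and handles rank deficiency, but is unsuited to large sparse problems. The iterative methods are cheaper, but they need full rank and a nonsingular $n\times n$ submatrix of $A$, and the conjugate gradient method was less stable in his tests. The conflict is sharper when the variances differ by many orders of magnitude, since the usual stable direct methods then let the weights dictate the pivot order.

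We prove that both standard kinds of weight-independent stability can be obtained with a sparsity structure fixed in advance and a mantissa length independent of the weights.

* **Backward error.** Logarithmically many calls to an ordinary normwise stable solver give a small row-wise backward error, if $A$ has no zero row and $W$ has positive diagonal (Theorems 3.2 and 3.4). No assumption on rank or conditioning is needed. For (1.3) the error is column-wise, if the scaled matrix $(A,B)$ has numerically full row rank (Corollary 3.5). In both cases the bound on the perturbation of $b$ involves the computed solution.
* **Forward error.** For diagonal $W$ and $A$ of any rank, at most $3m$ Givens row updates of one sparse triangular factor give the minimum norm solution, with an error bound independent of $W$ (Theorem 4.3). The required precision depends on $A$, but no rank decision is made.

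We know of no earlier result of either kind for general sparsity patterns.

Section 2 reviews earlier methods. Sections 3 and 4 present the two new ones, and Section 5 gives limitations and open problems. Norms are Euclidean, $a_i^T$ is row $i$ of $A$, $A_F$ consists of the rows indexed by $F$, and $N=m+n$. We use the standard model of binary floating point arithmetic with unit roundoff $u$, without overflow or underflow, and the data are floating point numbers. The letter $C$ denotes absolute constants.

## 2. Earlier methods

### 2.1. Backward stable methods

Paige's method [15] is normwise backward stable in $A$ and $B$ separately. In general its orthogonal transformations fill in $B$. For diagonal $W$, Powell and Reid [16] and Cox and Higham [6] obtained row-wise backward error bounds for Householder QR with column pivoting and row interchanges; see also [11]. Those bounds contain a growth factor whose a priori bound is exponential in $n$.

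Sparse codes often solve (1.2) after scaling its leading block. It is known from Arioli, Duff and de Rijk [1] and Björck [3] that accuracy depends on this scale, and that a good scale depends on the solution. Section 3 builds on that idea. The new points are that one parameter suffices for arbitrarily many levels of weights, and that it can be located even when every computed solution is inaccurate. We use the following simple criterion.

**Lemma 2.1.** *Suppose that for some $r$,*

$$\|Wr+Ax-b\|\le\varepsilon(\|x\|+\|b\|),\qquad \|A^Tr\|\le\varepsilon\|r\|.\tag{2.1}$$

*Then $x$ solves $\mathrm{GLS}(A+\delta A,b+\delta b,W)$ with $\|\delta A\|\le\varepsilon$ and $\|\delta b\|\le\varepsilon(2\|x\|+\|b\|)$.*

**Proof.** Take $\delta A=-rr^TA/\|r\|^2$, or $\delta A=0$ if $r=0$. Take $\delta b=Wr+(A+\delta A)x-b$. □

The term $2\varepsilon\|x\|$ is of the same order as the bound on $\|\delta A\,x\|$. It therefore changes the usual first order forward error bounds only by a constant factor.

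### 2.2. Methods with weight-independent forward error

For $A\ne0$ put

$$\chi_A=\max_I\|A_I^+\|,$$

where $I$ runs over the maximal linearly independent sets of rows. For positive diagonal $W$, the minimum norm solution is a convex combination of the vectors $A_I^+b_I$. This is the result of [2], applied in the row space of $A$. Hence

$$\|x\|\le\chi_A\|b\|\quad\text{for all positive diagonal }W,\tag{2.2}$$

which is a form of the bound of Stewart [17] and Todd [18].

Vavasis [20] asked that the forward error also be bounded independently of $W$. This does not follow from backward stability, because a small perturbation can destroy an exact dependence among heavily weighted rows. The direct methods in [13, 20] achieve it by weight-dependent pivoting and tests for dependence. The iterative method in [4] uses an enlarged system that grows with the number of levels of weights.

Section 4 combines three known tools: layered least squares [21], the method of weighting [19], and the sparse row updates of George and Heath [8].

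## 3. Balanced augmented system method

### 3.1. The reduction

Assume that $\|A\|\le1$, $b\ne0$ and $W\ne0$. Let $S=\operatorname{diag}(s_i)$, with each $s_i$ zero or a power of two, satisfy

$$\gamma S^2\preceq W\preceq S^2,\qquad 0<\gamma\le1.\tag{3.1}$$

For diagonal $W$ one can take $\gamma=1/4$. Let $Z=\{i:s_i=0\}$. Fix $\varepsilon$ and a power of two $\eta$ with

$$480\,\eta/\gamma^2\le\varepsilon\le1/6,\tag{3.2}$$

and put $\theta=\varepsilon/20$. Thus $24\eta/\gamma^2\le\theta\le1/120$.

For a power of two $\sigma$, let $T=T_\sigma=\operatorname{diag}(\min\{1,\sigma/s_i\})$, with entries $1$ on $Z$. Define

$$\widehat W=\sigma^{-2}TWT,\qquad K_\sigma=\begin{pmatrix}\widehat W&TA\\A^TT&0\end{pmatrix},\qquad c_\sigma=\begin{pmatrix}Tb\\0\end{pmatrix}.$$

These are formed without rounding error, and $K_\sigma$ has the sparsity pattern of (1.2). Writing $W=S\Gamma S$ with $\|\Gamma\|\le1$, we have

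$$\widehat W=\widehat S\Gamma\widehat S\succeq\gamma\widehat S^2,\qquad \widehat S=\operatorname{diag}(\min\{1,s_i/\sigma\}).\tag{3.3}$$

In particular $\|\widehat W\|\le1$ and $\|K_\sigma\|\le2$.

Call $y=(\xi,x)$ an *$\eta$-solution at $\sigma$* if

$$\|K_\sigma y-c_\sigma\|\le\eta(\|y\|+\|b\|).$$

A *solver* is any procedure that returns an $\eta$-solution. Its answers at different $\sigma$ need not be related. With each answer we associate

$$p=\|x\|+\|b\|,\qquad q=\|T\xi\|.$$

The answer is *low* if $q<p/16$, *high* if $q>16p$, and *balanced* otherwise. Finally, let $\Sigma$ be the set of powers of two that lie in some interval $[\eta s_i,s_i/\eta]$ with $s_i>0$.

**Algorithm 3.1** (Balancing).

(1) Call the solver at $\max\Sigma$. If the answer is not high, return its $x$.

(2) Call the solver at $\min\Sigma$. If the answer is not low, stop and report that the rows of $A_Z$ are nearly dependent.

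(3) Bisect the sorted list $\Sigma$, keeping a low answer at the left end and a high answer at the right end. If a balanced answer occurs, return its $x$.

(4) When the ends $\sigma_1<\sigma_2$ are adjacent in $\Sigma$, return

$$\hat x=\frac{q_2x_1+p_1x_2}{p_1+q_2},$$

where the subscripts refer to the answers stored at the two ends.

**Lemma 3.1.** *Let $y=(\xi,x)$ be a $4\eta$-solution at $\sigma$. Put $\tau=\|K_\sigma y-c_\sigma\|$ and $L=\{i:s_i>\sigma\}$. Then*

$$\tau\le\tfrac12\gamma\theta(p+q),\qquad \eta\|\xi_L\|\le\tfrac1{12}\theta(p+q),\tag{3.4}$$

*and there is a vector $r$ with*

$$\max\{\|Wr+Ax-b\|,\ \sigma^2\|A^Tr\|,\ \|\sigma^2r-T\xi\|\}\le\theta(p+q).\tag{3.5}$$

**Proof.** Write $K_\sigma y-c_\sigma=(f,g)$ and let $L'$ be the complement of $L$. Since $T$ is the identity on $L'$, we have $\|\xi_{L'}\|\le q$. By (3.3), $\widehat W_{LL}\succeq\gamma I$. The equations indexed by $L$ read

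$$\widehat W_{LL}\xi_L=(T(b-Ax))_L-\widehat W_{LL'}\xi_{L'}+f_L.$$

Hence $\gamma\|\xi_L\|\le p+q+\tau$, and

$$\tau\le4\eta(\|\xi_L\|+p+q)\le\frac{4\eta}{\gamma}\bigl(2(p+q)+\tau\bigr).$$

As $4\eta/\gamma\le1/3$, this gives $\tau\le12(\eta/\gamma)(p+q)\le p+q$, and then $\|\xi_L\|\le2(p+q)/\gamma$. Both parts of (3.4) follow.

Let $d$ vanish on $L'$ and have $d_L=\widehat W_{LL}^{-1}f_L$, so that $\|d\|\le\tau/\gamma$. Put $r=\sigma^{-2}T(\xi-d)$. Then

$$T(Wr+Ax-b)=f-\widehat Wd.$$

The right side vanishes on $L$, so it equals $Wr+Ax-b$ itself. Also $\sigma^2A^Tr=g-A^TTd$ and $\sigma^2r-T\xi=-Td$. Each of the three vectors has norm at most $2\tau/\gamma\le\theta(p+q)$. □

The vector $r$ is only a certificate and is never computed.

**Theorem 3.2.** *Under the assumptions above, suppose that $\|A_Z^T\zeta\|\ge\varepsilon\|\zeta\|$ for all $\zeta$, which is no restriction if $Z$ is empty. Let $\ell$ be the number of distinct nonzero $s_i$. With any solver, Algorithm 3.1 makes at most*

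$$2+\left\lceil\log_2\bigl(\ell\,(1+2\log_2(1/\eta))\bigr)\right\rceil$$

*calls and returns an exact solution $\hat x$ of $\mathrm{GLS}(A+\delta A,b+\delta b,W)$, where*

$$\|\delta A\|\le\varepsilon,\qquad\|\delta b\|\le\varepsilon(2\|\hat x\|+\|b\|).$$

**Proof.** The count follows from $|\Sigma|\le\ell(1+2\log_2(1/\eta))$. We show that step 2 does not stop, and verify (2.1) at every other exit.

*Step 1.* Here $T=I$ and $\|\widehat W\|\le\eta^2$. If $q\le16p$, then

$$\|Ax-b\|\le\eta(p+q)+\eta^2q\le33\eta p.$$

So (2.1) holds with $r=0$.

*Step 2.* Here $L$ is the complement of $Z$, and the entries of $T$ on $L$ are at most $\eta$. Suppose that $q\ge p/16$, so that $0<p+q\le17q$. By (3.4), $\|(T\xi)_L\|\le\frac{17}{12}\theta q$. Hence $\|\xi_Z\|\ge0.98q$, and

$$\|A_Z^T\xi_Z\|\le\tau+\|(T\xi)_L\|\le10\theta q<\varepsilon\|\xi_Z\|.$$

This contradicts the hypothesis, so the answer is low.

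*Step 3.* A balanced answer has $p+q\le17\min\{p,q\}$. By (3.5),

$$\|Wr+Ax-b\|\le17\theta p,\qquad\|A^Tr\|\le\frac{17\theta}{1-17\theta}\|r\|\le20\theta\|r\|.$$

*Step 4.* Put $\sigma=\sigma_2/2$. We claim that the low answer $(\xi_1,x_1)$ is a $4\eta$-solution at $\sigma$, with $\|T_\sigma\xi_1\|\le p_1/15$.

This is clear if $\sigma=\sigma_1$. Otherwise $2\sigma_1\notin\Sigma$, so every $s_i$ satisfies $s_i\le\eta\sigma_1$ or $s_i\ge\sigma_2/\eta$. Passing from $\sigma_1$ to $\sigma$ then changes each of $T$ and $\widehat S$ by at most $\eta$ in norm, and changes $T$ only on $L$. By (3.3),

$$\|K_\sigma-K_{\sigma_1}\|\le3\eta,\qquad\|c_\sigma-c_{\sigma_1}\|\le\eta\|b\|.$$

Moreover, (3.4) at $\sigma_1$ gives $\|T_\sigma\xi_1\|\le q_1+\theta(p_1+q_1)/12\le p_1/15$. The claim follows.

Apply Lemma 3.1 to the low answer at $\sigma$ and to the high answer at $2\sigma$. It gives certificates $r_1$ and $r_2$, for which the right sides of (3.5) are at most $2\theta p_1$ and $2\theta q_2$. Put

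$$\alpha_1=\frac{q_2}{p_1+q_2},\qquad\alpha_2=\frac{p_1}{p_1+q_2},\qquad\mu=\alpha_1p_1=\alpha_2q_2,\qquad r=\alpha_1r_1+\alpha_2r_2.$$

Since $\alpha_1+\alpha_2=1$,

$$\|Wr+A\hat x-b\|\le4\theta\mu,\qquad\|\hat x\|+\|b\|\ge\alpha_1p_1-\alpha_2p_2\ge\tfrac{15}{16}\mu.$$

Similarly,

$$\sigma^2\|A^Tr\|\le\tfrac52\theta\mu,\qquad\sigma^2\|r\|\ge\tfrac14(1-2\theta)\mu-\bigl(\tfrac1{15}+2\theta\bigr)\mu\ge\tfrac18\mu.$$

These four inequalities give (2.1). □

**Remark.** In floating point arithmetic, $p$ and $q$ have relative errors $O(Nu)$, and step 4 changes $\hat x$ by $O(Nu)\mu$. The estimates above have enough slack to absorb these errors when $CNu\le\eta$.

### 3.2. Sparse direct solution

We need a solver that never interchanges rows or columns. The next lemma is a variant of the analyses of Golub and Van Loan [10] and Gill, Saunders and Shinnerl [9].

**Lemma 3.3.** *Let $J=\operatorname{diag}(I_m,-I_n)$ and $G=JK_\sigma+\frac12\eta I$. If $CN^3u\le\eta^2$, then Gaussian elimination for $Gy=c_\sigma$, with diagonal pivots in any prescribed order, runs to completion and returns an $\eta$-solution at $\sigma$.*

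**Proof.** The symmetric part of $G$ is at least $\frac12\eta I$, and $\|G\|\le3$. Suppose that the steps performed so far are exact for $G+E$, where $\|E\|\le\eta/4$. Every principal submatrix of $G+E$ has an inverse of norm at most $4/\eta$. Thus the next pivot is nonzero, and every Schur complement of $G+E$ has norm at most $68/\eta$.

The next rank one update is a difference of two such complements, so its entries are at most $136/\eta$. The step therefore adds at most $Cu/\eta$ to each entry of $E$. By induction $\|E\|\le CN^2u/\eta\le\eta/4$ throughout, and the entries of $|\hat L||\hat U|$ are at most $CN/\eta$ for the computed factors.

The computed solution satisfies $(G+E')y=c_\sigma$ with $|E'|\le CNu|\hat L||\hat U|$ [12, Theorem 9.4]. Hence $\|E'\|\le CN^3u/\eta\le\eta/2$. Since $Jc_\sigma=c_\sigma$, we get $\|K_\sigma y-c_\sigma\|\le\eta\|y\|$. □

The factors fit in the symbolic Cholesky pattern of the augmented matrix, and the operation count is of the same order as for Cholesky factorization.

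**Theorem 3.4.** *Let $A$ have no zero row, let $W$ be positive semidefinite with positive diagonal, and let $0<\varepsilon\le1/6$. Fix any symmetric ordering of the matrix of (1.2). With $O(\log(N/\varepsilon))$-bit mantissas, $O(\log m+\log\log(1/\varepsilon))$ eliminations in this order give an exact solution $\hat x$ of $\mathrm{GLS}(A+\delta A,b+\delta b,W+\delta W)$, where for every $i$*

$$\|\delta a_i\|\le\varepsilon\|a_i\|,\qquad|\delta b_i|\le\varepsilon\|a_i\|\Bigl(\|\hat x\|+\max_j\frac{|b_j|}{\|a_j\|}\Bigr),$$

*and $\delta W$ is diagonal with $0\le\delta w_{ii}\le\varepsilon w_{ii}$. If $W$ is diagonal, then $\delta W=0$.*

**Proof.** If $b=0$, return $0$. Otherwise choose $D=\operatorname{diag}(d_i)$, with powers of two $d_i$ such that

$$\frac1{4\sqrt m}\le d_i\|a_i\|\le\frac1{\sqrt m}.$$

The problem $\mathrm{GLS}(DA,Db,DWD)$ has the same solutions, and $\|DA\|\le1$, $\|Db\|\le\max_j|b_j|/\|a_j\|$. Write $V=DWD$.

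If $V$ is diagonal, (3.1) holds with $\gamma=1/4$. Otherwise increase each $v_{ii}$ by a relative amount between $\varepsilon/4$ and $\varepsilon$, obtaining $V'$. Since $0\preceq V\preceq m\operatorname{diag}(V)$,

$$\tfrac14\varepsilon\operatorname{diag}(V)\preceq V'\preceq2m\operatorname{diag}(V).$$

Choosing $2mv_{ii}\le s_i^2\le16mv_{ii}$ gives (3.1) for $V'$ with $\gamma=\varepsilon/(64m)$.

In both cases $Z$ is empty. Apply Theorem 3.2 with tolerance $\varepsilon/(8\sqrt m)$ and the solver of Lemma 3.3. The required $\eta^{-1}$ and $u^{-1}$ are polynomial in $N/\varepsilon$. Dividing row $i$ of the perturbations by $d_i$ gives the stated bounds. □

We turn to (1.3), with $B\in\mathbb R^{m\times k}$ and $k\ge1$. Let $D_A$ and $D_B$ be any diagonal matrices of powers of two such that

$$H=(AD_A^{-1},\ BD_B^{-1})\quad\text{satisfies}\quad\|H\|\le\tfrac12.$$

Multiples of the identity give Paige's separate normwise bounds. Entries proportional to the column norms give column-wise bounds.

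**Corollary 3.5.** *Let $0<\varepsilon\le1/6$, and suppose that $\|H^T\zeta\|\ge\varepsilon\|\zeta\|$ for all $\zeta$. Then $O(\log k+\log\log(1/\varepsilon))$ solver calls with $\eta=\Theta(\varepsilon)$ give $\hat z=(D_A\hat x,D_B\hat v)$ with the following property. For some $\tilde v$, the pair $(\hat x,\tilde v)$ solves (1.3) exactly with data $A+\delta A$, $B+\delta B$, $b+\delta b$, where*

$$\|(\delta AD_A^{-1},\ \delta BD_B^{-1})\|\le3\varepsilon,\qquad\max\{\|\delta b\|,\ \|D_B(\tilde v-\hat v)\|\}\le3\varepsilon(2\|\hat z\|+\|b\|).\tag{3.6}$$

**Proof.** We may assume $b\neq0$. Apply Theorem 3.2, with $\gamma=1$, to

$$\begin{pmatrix}AD_A^{-1}&BD_B^{-1}\\0&\frac12I\end{pmatrix},\qquad\begin{pmatrix}b\\0\end{pmatrix},\qquad S=\operatorname{diag}(0,\tfrac12D_B),\qquad W=S^2.$$

Put $\beta=\varepsilon(2\|\hat z\|+\|b\|)$. The output $\hat z$, together with some $\tilde v$, minimizes $\|v\|$ subject to

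$$(H+\delta H)z=b+e_1,\qquad\bigl((0,I)+E\bigr)z-e_2=D_Bv,$$

where $\|\delta H\|\le\varepsilon$, $\|E\|\le2\varepsilon$, $\|e_1\|\le\beta$ and $\|e_2\|\le2\beta$.

Let $M=I+\binom0E$ and substitute $z'=Mz-\binom0{e_2}$. This leaves the first $n$ coordinates unchanged and makes the remaining ones equal to $D_Bv$. The first constraint becomes

$$H'z'=b+e_1-H'\binom0{e_2},\qquad H'=(H+\delta H)M^{-1}.$$

Since $\|M^{-1}-I\|\le3\varepsilon$, we have $\|H'-H\|\le3\varepsilon$ and $\|H'\|\le1$. Thus $\|\delta b\|\le3\beta$. Finally, $D_B(\tilde v-\hat v)=E\hat z-e_2$ has norm at most $3\beta$. □

The graph of these linear systems is the bipartite graph of $(A,B)$ with $k$ pendant vertices added. Lemma 3.3 applies with any ordering of that graph, and $BB^T$ is never formed.

### 3.3. Iterative solution

Dereziński, Nakatsukasa and Rebrova [7] study backward error rates for linear systems that are independent of the condition number. We need such a rate for symmetric indefinite matrices. Arithmetic is exact in this subsection.

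**Lemma 3.6.** *Let $K$ be symmetric with $\|K\|\le1$, and let $j$ be odd. For any $c$, $O(j)$ products with $K$ give a vector $y$ with $\|Ky-c\|\le(2/j)\|y\|$.*

**Proof.** Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$, and put $\pi(\lambda)=\mathcal T_j(\lambda)/(\lambda\mathcal T_j'(0))$. Then $\pi(0)=1$, and $j|\lambda\pi(\lambda)|\le1$ on $[-1,1]$. Define the polynomials $\varphi=(1-\pi)/\lambda$ and $\psi=j\pi^2$. On $[-1,1]$,

$$|\lambda\psi|\le|\pi|,\qquad\varphi^2+\psi^2\ge j^2\pi^2\bigl((1-\pi)^2+\pi^2\bigr)\ge\tfrac12j^2\pi^2.$$

For $y_\pm=(\varphi(K)\pm\psi(K))c$, the parallelogram law gives

$$\sum_\pm\|Ky_\pm-c\|^2\le4\|\pi(K)c\|^2\le\frac4{j^2}\sum_\pm\|y_\pm\|^2.$$

So one of the two vectors has the required property. □

**Corollary 3.7.** *Let $A$, $B$ and $b$ be arbitrary, let $\alpha_A\ge4\|A\|$ and $\alpha_B\ge4\|B\|$ be powers of two, and let $0<\varepsilon\le1/6$. In exact arithmetic, $O(\varepsilon^{-1}\log\log(1/\varepsilon))$ products with $A$, $B$ and their transposes give the $x$-part of an exact solution of (1.3) with data $A+\delta A$, $(B,0_{m\times m})+\delta B$, $b+\delta b$. Here $\|\delta A\|\le3\varepsilon\alpha_A$, $\|\delta B\|\le4\varepsilon\alpha_B$, and $\delta b$ satisfies (3.6) with $D_A=\alpha_AI$, $D_B=\alpha_BI$.*

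**Proof.** Replace $B$ by $(B,\varepsilon\alpha_BI)$. Then $H=(A/\alpha_A,B/\alpha_B,\varepsilon I)$ satisfies the hypotheses of Corollary 3.5, and $\ell=1$ in Theorem 3.2. As the solver, apply Lemma 3.6 to $K_\sigma/2$ and $c_\sigma/2$ with the least odd $j\ge4/\eta$. □

## 4. Row freezing method

If heavily weighted rows are exactly dependent, or $A$ is rank deficient, a small backward error may say little about $x$. We now bound the forward error in these cases too.

Let $W=\operatorname{diag}(w_i)$ with $w_i\ge0$, and put $Z=\{i:w_i=0\}$. Let $A\neq0$ have any rank, with $\|A\|\le1$. For $F\supseteq Z$ and $c\in\mathbb R^F$, define $\Phi_F(c)$ by minimizing, in order of priority,

$$\|A_Fx-c\|,\qquad\sum_{i\notin F}w_i^{-1}(b_i-a_i^Tx)^2,\qquad\|x\|.$$

Equivalently, $\Phi_F(c)$ is the unique $x\in\operatorname{range}(A^T)$ with

$$A_F^T(c-A_Fx)=0,\qquad\sum_{i\notin F}w_i^{-1}(b_i-a_i^Tx)a_i\in\operatorname{range}(A_F^T).\tag{4.1}$$

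We want $x^*=\Phi_Z(b_Z)$. This is the minimum norm solution of $\mathrm{GLS}(A,b,W)$ whenever that problem is solvable.

The map $\Phi_F$ is affine. Let $X_F$ be its linear part, and let $\kappa\ge1$ be the least number that bounds $\|X_F\|$ for all sets $F=\{i:w_i\le t\}$, $t\ge0$.

**Lemma 4.1.**

(a) *We have $\|A_F^+\|\le\|X_F\|\le\chi_A$. Moreover $\kappa\le\chi_A$ and $\|x^*\|\le\chi_A\|b\|$.*

(b) *Let $x^\circ=\Phi_F(c)$, and let $Q$ be disjoint from $F$. Then for every $\Delta\in\mathbb R^Q$,*

$$\Phi_{F\cup Q}\binom{c}{A_Qx^\circ+\Delta}=x^\circ+X_{F\cup Q}\binom0\Delta.$$

**Proof.** (a) The first equation in (4.1) gives $A_F^+A_FX_F=A_F^+$, whence $\|A_F^+\|\le\|X_F\|$.

Now give the rows in $F$ the right-hand side $c$ and a common variance tending to zero. By (2.2), the minimum norm solutions are bounded by

$$\chi_A\Bigl(\|c\|^2+\sum_{i\notin F}b_i^2\Bigr)^{1/2}.$$

The normal equations show that every limit point satisfies (4.1), so $\Phi_F(c)$ obeys the same bound. Taking $b=0$ bounds $X_F$, and taking $F=Z$, $c=b_Z$ bounds $x^*$. Also $\chi_A\ge1$, since $\|A\|\le1$.

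(b) For $\Delta=0$, the vector $x^\circ$ satisfies (4.1) for $F\cup Q$. The general case follows because $\Phi_{F\cup Q}$ is affine. □

Part (b) is the reason that errors made at successive levels of weights add rather than multiply.

The algorithm maintains weights $\omega_i\ge0$ and targets $t_i$ for the *working problem*

$$\min_x\ \|x\|^2+\sum_i\omega_i(t_i-a_i^Tx)^2.\tag{4.2}$$

It stores the triangular factor $R$ and the transformed right-hand side. To *raise* row $i$ from $(\omega,t)$ to $(\omega',t')$, where $\omega'>\omega$, append the equation

$$\sqrt{\omega'-\omega}\;a_i^Tx\approx\frac{\omega't'-\omega t}{\sqrt{\omega'-\omega}}\tag{4.3}$$

and rotate it into $R$. This has the required effect on the normal equations of (4.2).

Fix a power of two $\rho\ge2$, and form the classes $Q_k=\{i:\rho^k\le w_i<\rho^{k+1}\}$, $k\in\mathbb Z$.

**Algorithm 4.1** (Row freezing).

(1) Set $R=I$, with zero right-hand side and all $\omega_i=0$. Raise each $i\in Z$ to $(\rho^4,b_i)$.

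(2) For each nonempty class $Q_k$, in increasing order of $k$:

&emsp;(a) raise each $i\in Q_k\cup Q_{k+1}$ to $(\rho^{k+2}/w_i,\ b_i)$;

&emsp;(b) compute $c_i=a_i^Tx$ for all $i\in Q_k$, where $x$ solves (4.2);

&emsp;(c) freeze these rows by raising each $i\in Q_k$ to $(\rho^4,c_i)$.

(3) Return the solution $\hat x$ of (4.2).

Whatever the $w_i$ are, the normal matrix $G=I+\sum_i\omega_ia_ia_i^T$ satisfies

$$I\preceq G\preceq(1+\rho^4)I.\tag{4.4}$$

Each row is raised at most three times, always with $\omega'\ge2\omega$.

**Lemma 4.2.** *At step 2(b), let $F$ be the set of frozen rows, including $Z$. Let $c$ be their targets and put $x^\circ=\Phi_F(c)$. The exact solution $x$ of (4.2) satisfies*

$$\max\{\|x-x^\circ\|,\ \rho^{1/2}\|A_{Q_k}(x-x^\circ)\|\}\le3\kappa(\|b\|+\|x^\circ\|).$$

**Proof.** Put $s=b-Ax^\circ$, and $\bar\omega_i=\rho^{k+2}/w_i\le\rho^2$ for $i\notin F$. By (4.1) and Lemma 4.1(a), there is a vector $\nu$ with

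$$\sum_{i\notin F}\bar\omega_is_ia_i=A_F^T\nu,\qquad\|\nu\|\le\kappa\rho^2\|s\|.$$

Let $P$ be the union of the classes after $Q_{k+1}$. For $i\in P$ we have $\omega_i=0$ and $\bar\omega_i\le1$. For the other $i\notin F$ we have $\omega_i=\bar\omega_i$.

Put $e=x-x^\circ$. Since $A_F^T(c-A_Fx^\circ)=0$, the normal equations give

$$Ge=A_F^T\nu-g,\qquad g=x^\circ+\sum_{i\in P}\bar\omega_is_ia_i,\qquad\|g\|\le\|x^\circ\|+\|s\|.$$

The number $\|e\|_G=(e^TGe)^{1/2}$ is at least each of $\|e\|$, $\rho^2\|A_Fe\|$ and $\rho^{1/2}\|A_{Q_k}e\|$. Multiplying the equation by $e^T$ therefore yields

$$\|e\|_G\le\rho^{-2}\|\nu\|+\|g\|\le3\kappa(\|b\|+\|x^\circ\|).\qquad\square$$

**Theorem 4.3.** *Let $W$ be diagonal and positive semidefinite, and let $A\ne0$ have any rank, with $\|A\|\le1$. Suppose that*

$$7(m+1)\kappa^2\rho^{-1/2}\le\varepsilon\le1,\qquad CN^Cu\le\rho^{-5}.\tag{4.5}$$

*Then the vector computed by Algorithm 4.1 in floating point arithmetic satisfies*

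$$\|\hat x-x^*\|\le\varepsilon(\|b\|+\|x^*\|)\le\varepsilon(1+\chi_A)\|b\|.$$

*In particular, $O(\log(N\chi_A/\varepsilon))$-bit mantissas suffice for all such $W$.*

*For any prescribed column order, $R$ stays within the symbolic Cholesky pattern of $I+A^TA$. If every leaf-to-root path in the elimination forest has at most $h$ vertices, the algorithm takes $O(Nh^2)$ operations after the $w_i$ are sorted.*

**Proof.** *Cost.* We use three standard facts [8, 14]:

* The off-diagonal nonzeros in row $j$ of $R$ lie in columns that are ancestors of $j$.
* The nonzeros of $a_i$ lie on the path from its first nonzero to the root.
* Rotating $a_i^T$ into $R$ touches only rows on that path, and creates no entry outside the symbolic pattern.

Thus a raise costs $O(h^2)$ operations. The components of $x$ on a path to the root depend only on each other in back substitution. Each $c_i$ therefore costs $O(h^2)$ operations, and the components used are those that a full back substitution would produce. There are at most $3m$ raises and $m$ such evaluations. Step 3 costs $O(nh)$ operations.

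*Rounding at one stage.* Regard the targets already stored as exact data for (4.2). The identity and the rows (4.3) form a least squares problem with matrix $M$ and right-hand side $d$, where $M^TM=G$. Since $2\omega\le\omega'\le\rho^4$,

$$\|M\|\le2\rho^2,\qquad\|d\|\le C\rho^2(\|b\|+\|c\|).$$

Givens rotations and back substitution are normwise backward stable [12, Chapters 8, 19 and 20]. Including the errors in forming (4.3), the computed solution $\tilde x$ is exact for $M+\delta M$ and $d+\delta d$, where

$$\|\delta M\|\le CN^Cu\rho^2,\qquad\|\delta d\|\le CN^Cu\rho^2(\|b\|+\|c\|).$$

The normal matrix changes by at most $CN^Cu\rho^4\le1/2$. By (4.4),

$$\|\tilde x-x\|\le CN^Cu\rho^4(\|x\|+\|b\|+\|c\|).\tag{4.6}$$

The same bound covers the rounding of the inner products in step 2(b).

*Accumulation.* Put $\beta=\|b\|+\|x^*\|$ and $\vartheta=7\kappa^2\rho^{-1/2}$, so that $(m+1)\vartheta\le\varepsilon\le1$. We claim that after $j$ classes have been frozen,

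$$\|\Phi_F(c)-x^*\|\le j\vartheta\beta,\qquad\|c\|\le(3j+1)\beta.\tag{4.7}$$

This holds for $j=0$. Assume it for $j$, and put $x^\circ=\Phi_F(c)$. Then $\|b\|+\|x^\circ\|\le2\beta$, and Lemma 4.2 gives

$$\|x\|\le8\kappa\beta,\qquad\|A_{Q_k}(x-x^\circ)\|\le6\kappa\rho^{-1/2}\beta.$$

By (4.6), with a sufficiently large constant in (4.5), rounding contributes at most $\kappa\rho^{-1/2}\beta$. The new targets are therefore $A_{Q_k}x^\circ+\Delta$, with $\|\Delta\|\le7\kappa\rho^{-1/2}\beta\le\beta$. Their norm is at most $3\beta$. By Lemma 4.1(b), freezing them moves $\Phi_F(c)$ by at most $\kappa\|\Delta\|\le\vartheta\beta$. This proves (4.7) for $j+1$.

At step 3 every row is frozen, so $x^\circ=A^+c$ and $\|A^+\|\le\kappa$. The exact solution of (4.2) is

$$x=x^\circ-(I+\rho^4A^TA)^{-1}x^\circ.$$

As $x^\circ\in\operatorname{range}(A^T)$, we have $\|x-x^\circ\|\le2\kappa^2\rho^{-4}\beta$. With (4.6), this gives $\|\hat x-x^\circ\|\le\vartheta\beta$. There are at most $m$ nonempty classes, so the total error is at most $(m+1)\vartheta\beta\le\varepsilon\beta$. The remaining assertions follow from Lemma 4.1(a). □

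**Remark.** If the graph of $A^TA$ has treewidth $t\ge1$, there is a column order with $h=O(t\log n)$ [5]. The cost is then $O(Nt^2\log^2n)$, against $O(mn^2)$ for the dense method of [13]. The algorithm does not use $\kappa$ or $\chi_A$, since $\rho$ can be chosen from $u$ and $N$.

The theorem also covers covariance matrices $B\operatorname{diag}(w_j)B^T$ with $w_j>0$. Apply it to the unknown $(x,v)$ and the normalized matrix

$$\begin{pmatrix}A&B\\0&I\end{pmatrix},$$

giving variance zero to the upper rows and variances $w_j$ to the lower rows. If $b\in\operatorname{range}(A,B)$, the optimal $v$ is unique, so the target is the generalized least squares solution $x$ of minimum norm. Both $A$ and $B$ may be rank deficient, and the error bound does not depend on the $w_j$.

## 5. Remarks and conclusions

Stability that is uniform in the weights requires neither a weight-dependent elimination order nor a weight-dependent precision. Neither algorithm needs the nonsingular submatrix of $A$ on which the block methods of [22] depend.

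The results are theoretical, and we report no numerical experiments. The constants have not been optimized. For diagonal $W$, Lemma 3.3 uses about twice as many digits as it delivers, and the sufficient condition (4.5) asks for about ten times as many. In Section 3, Householder QR applied to $G$ is a solver with $\eta=N^{O(1)}u$. For diagonal $W$ this gives row-wise stability in working precision, with polynomial constants and no growth factor, but with the fill of a QR factorization.

Three problems remain open.

1. The backward perturbations in Section 3 need not be sparse. Can they be confined to the pattern of the data at comparable cost?
2. Can the term involving the computed solution be removed from the bound on $\delta b$?
3. On two-dimensional meshes ordered by nested dissection, Theorem 4.3 gives $O(n^2)$ operations, whereas one Cholesky factorization takes $O(n^{3/2})$. Can weight-independent forward accuracy be reached at the smaller cost?
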